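# Competing Bandits in Drifting Matching Markets: The Price of Rank Is Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

In a drifting matching market, an agent can lose her stable arm because somebody ranked above her has changed his mind. We ask how strongly a serial dictatorship amplifies drift on its way down to rank $r$, and show that the worst-case factor is $\Theta(r^3)$. If some arms improve at one common speed and the others stay fixed, an agent on her own switches at most once, yet the stable arm of Agent $r$ can switch $\Theta(r^3)$ times. We find the tight order for every family of drift curves; for linear drift on $k$ arms it is $\Theta(r^2k)$. Learning obeys the same law. With a small drift limit $\delta$ and a single-agent margin condition with constant $\kappa$, the minimax fraction of rounds in which Agent $r$ misses her stable arm is $\Theta(\kappa r^3\delta^{1/3})$. Our algorithm needs no black board, and our lower bound holds even under central control.

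## 1 Introduction

Workers on a labor platform must learn which jobs suit them while the jobs keep changing. Ghosh et al. (2022) model this as a bandit matching market with slowly drifting means. Their main observation is *forced exploration*: whenever a higher ranked agent reconsiders her choice, the agents below may have to reconsider theirs.

How often can this happen? We count the changes of the stable matching itself, which every algorithm has to follow, and then determine what it costs to follow them.

**Model overview.** There are $N$ agents and $k\ge N$ arms, and all arms rank the agents in the order $1,\dots,N$. The stable matching is obtained by letting the agents, in this order, take their best remaining arm. The means change by at most $\delta$ per round.

**Why is this question challenging?** Suppose that each agent, left alone, would switch at most once. One might expect Agent $r$ to see at most $r$ switches. However, a switch above her can push her back onto an arm that is about to be overtaken, so that she switches again. Unrolling this recursion only gives the bound $2^r-1$. In the other direction, a switch alters the set of taken arms by at most one exchange, and this difference often disappears further down. Many switches inside the market need not reach any given agent.

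### 1.1 Our contributions

**Switching bounds.** We prove that Agent $r$ can switch $\Theta(r^3)$ times as often as a solitary agent with about $k/r+2$ arms, and no more (Theorems 1 and 2). The lower bound holds even when the drift of each arm is the same for all agents.

**Learning.** We give a decentralized algorithm and a matching lower bound for the number of rounds spent off the stable arm (Theorems 3 and 4). As $\delta\to0$, they agree up to a universal constant. We also prove a cubic lower bound on the usual regret of collision-free algorithms in which information only flows down the ranks.

**Technical novelty.** The main new tool is a *relay*, a small market that turns a slowly moving vacancy into one that moves $m$ times faster. Three relays, with $O(m)$ agents and arms in total, move a vacancy $m^3-1$ times.

## 2 Related work

**Bandits and matching markets.** The regret formulation is due to Liu et al. (2020). In stationary serial dictatorships, the optimal coefficient of $\log T/\Delta^2$ is linear in the number of competitors (Sankararaman et al., 2021; Wang and Li, 2024). The DNCB algorithm of Ghosh et al. (2022) carries the slowly varying model of Krishnamurthy and Gopalan (2021) over to markets. Muthirayan et al. (2023) take the number of preference changes as given and keep all gaps away from zero.

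Lin et al. (2026) obtain regret $\tilde\Theta(T^{2/3})$ for i.i.d. contexts, under a margin condition on the smallest gap in the whole market. Their lower bound uses three agents and does not address rank. Counting unstable or mismatched rounds follows Basu (2025) and Chen et al. (2026).

**Changing preferences.** Kanade et al. (2016) track a stable matching under random swaps, and Bredereck et al. (2020) repair one after a change. Gonczarowski and Thomas (2022) study how one agent's list affects the outcome. We know of no earlier tight count of stable matchings along a drift path.

**Arrangements of curves.** If all agents have identical linear means, Agent $r$ follows the $r$-th level of a line arrangement. This level has $O(kr^{1/3})$ vertices (Dey, 1998), and a power saving for the middle level was recently announced (OpenAI, 2026). Our upper bounds use the random sampling method of Clarkson and Shor (1989).

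**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The letters $c,C$ denote positive universal constants.

## 3 Problem setup

Let $\mu_{j,\ell}(t)$ be the mean of arm $\ell$ for Agent $j$ at time $t$. Her *free set* and *stable arm* are
$$F_j(t)=[k]\setminus\{\ell_1(t),\dots,\ell_{j-1}(t)\},\qquad \ell_j(t)=\arg\max_{\ell\in F_j(t)}\mu_{j,\ell}(t),$$
with ties broken by index.

**Counting switches.** In Sections 4, 5 and 7, time ranges over an interval. The means are Lipschitz, and for each agent any two arms tie at finitely many times. Let $S_r$ be the number of times at which $\ell_r$ differs just before and just after. Sampling such a market finely enough gives a discrete market with the same switches and an arbitrarily small drift limit.

A switch of Agent $j$ is *primary* if $F_j$ is the same on both sides of it. Whenever Agent $r$ switches, the highest ranked agent who switches at that time makes a primary switch. Hence
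$$S_r\le\sum_{j\le r}\#\{\text{primary switches of Agent }j\}.\tag{1}$$

**Learning.** In Section 6, time is $t\in[T]$, and $|\mu_{j,\ell}(t+1)-\mu_{j,\ell}(t)|\le\delta$ for a known $\delta$. Each agent pulls one arm per round. The highest ranked agent on an arm receives her mean plus independent standard Gaussian noise. The others learn only that they were blocked, and receive $0$.

The *mismatch* $M_r$ is the expected number of rounds in which Agent $r$ is not matched to $\ell_r(t)$. The *regret* $R_r$ is $\sum_t\mu_{r,\ell_r(t)}(t)$ minus her expected total reward. If her means lie in $[0,1]$, then $R_r\le M_r$.

## 4 Warm-up: markets with a single trend

A *single-trend market* has a set $B$ of *rising* arms, and
$$\mu_{j,\ell}(t)=\theta_{j,\ell}+t\,\mathbf 1\{\ell\in B\}.$$
The other arms are *static*. For example, $B$ may be a group of jobs that receive a growing subsidy. An agent alone with any fixed set of arms switches at most once.

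**Theorem 1 (Single trend).** *Every single-trend market has $S_r\le\binom{r+2}{3}$. For all $k\ge r\ge16$ there is a single-trend market with*
$$S_r\ge\lfloor r/8\rfloor^3-1$$
*in which Agent $r$'s own ranking of the arms never changes.*

**Discussion.** ***Where the cube comes from.*** In the construction, $m$ agents pass one vacant arm from each to the next. Each holds it until her best rising arm overtakes it. The vacant arm takes $m$ different identities, and so does each agent's rising arm. Every combination produces a separate hand-over, and further agents carry each hand-over down to rank $r$.

***The role of stability.*** The maximum total reward of a matching is convex in $t$, with slopes in $\{0,\dots,N\}$. A welfare-maximizing matching therefore needs to change at most $N$ times in the same market.

## 5 General drift

Let $\Phi$ be a nonempty family of Lipschitz functions on $[0,1]$. In a *$\Phi$-market*, every mean is a constant plus a member of $\Phi$. Let $f_\Phi(n)$ be the largest number of switches of a solitary agent in a $\Phi$-market with $n$ arms. We assume that it is finite.

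**Theorem 2 (The cubic law).** *Let $k\ge r\ge16$ and $n=\lfloor k/(2r)\rfloor+2$. Over all $\Phi$-markets with $k$ arms,*
$$\tfrac12\big(\lfloor r/8\rfloor^3-1\big)f_\Phi(n)\;\le\;\max S_r\;\le\;8r^3f_\Phi(n).$$
*The lower bound holds even if the drift curve of each arm is common to all agents.*

**Discussion.** ***Special cases.*** Lines have $f_\Phi(n)=n-1$, so linear drift gives $\Theta(r^2k)$. This is far above the bound $O(kr^{1/3})$ for identical agents. If only $s\ge2$ slopes are allowed, then $f_\Phi(n)=\min(n,s)-1$ and the answer is $\Theta(r^2\min\{k,rs\})$.

***Serial dictatorship is already the worst case.*** Let the arms have arbitrary fixed rankings of the agents. Agent-proposing deferred acceptance reads only the first $N$ entries of each agent's list. A change in these entries is a switch of her best arm outside some set of at most $N-1$ arms. Our upper bound counts exactly such events. So it also bounds the number of changes of the agent-optimal stable matching, with $r$ replaced by $N$.

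## 6 Learning without a black board

### 6.1 Problem complexity: a margin condition

Ghosh et al. (2022) measure difficulty by the gaps that remain after a dominated set of arms is removed. We assume that these gaps are rarely small when the removed set is *fixed*. Call an arm of $A$ a *$g$-rival* if it is not the best arm of $A$ but its mean is within $g$ of the best. Let $\mathrm{riv}_{j,t}(A,g)$ count the $g$-rivals for Agent $j$ at time $t$.

**Definition 1.** The class $\mathcal M(\delta,\kappa,\Delta)$ consists of the markets with drift limit $\delta$ such that
$$\sum_{t=1}^T\mathrm{riv}_{j,t}(A,g)\le\kappa gT\qquad\text{for all }j\in[N],\ A\subseteq[k],\ g\in[\delta,\Delta].$$

This is a version of the margin condition of nonparametric bandits (Perchet and Rigollet, 2013). It constrains each agent separately and does not mention competition.

### 6.2 Algorithm

The agents first learn their ranks in $N-1$ rounds, as in Ghosh et al. (2022). In round $i$, the agents not yet matched pull arm $i$ and the others stay where they are. The remaining time is cut into blocks of $L=\lfloor\delta^{-2/3}\rfloor$ rounds.

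> **Algorithm 1** (restarted in every block, and cut off when the block ends).
> Set $F=[k]$. For $j=1,\dots,N$, run the following *turn*.
>
> 1. **Explore.** Agent $j$ sets $A=F$. For $n=1,2,4,\dots$, while $|A|\ge2$, she makes $n$ passes through $A$ in increasing order. She then removes every arm whose average over these passes is more than $c_n=2\sqrt{\log(eL/n)/n}$ below the largest average.
> 2. **Announce.** She pulls each arm of $F$ twice in a row, in increasing order. For the rest of the block she pulls the surviving arm.
> 3. **Scan.** For $|F|$ rounds, the agents below her rotate through $F$ in lockstep. Each is blocked on exactly one arm and deletes it from $F$.
>
> During steps 1 and 2, Agent $i>j$ pulls the $(i-j)$-th smallest arm of $F$.

The elimination rule follows Auer and Ortner (2010). Signalling through collisions is standard (Sankararaman et al., 2021), and Chen et al. (2026) use a similar two-round signal.

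### 6.3 Regret guarantee

**Theorem 3 (Upper bound).** *Let $\delta\le1/8$ and $\Delta\le1$. Run Algorithm 1 on a market in $\mathcal M(\delta,\kappa,\Delta)$. For every $r$, the expected number of rounds in which some Agent $j\le r$ is not matched to $\ell_j(t)$ is at most*
$$C\left(\kappa r^3\delta^{1/3}\,T+\frac{rk\log(1/\delta)}{\Delta^2}\,\delta^{2/3}\,T+\delta^{-2/3}+N\right).$$

Call an algorithm *top-down* if the joint law of the actions of Agents $1,\dots,r-1$ does not depend on Agent $r$'s means. Every decentralized algorithm without a black board is top-down, because no agent can affect the observations of those above her. DNCB is top-down too. Let $I_r$ be the expected number of rounds in which one of Agents $1,\dots,r-1$ is blocked.

**Theorem 4 (Lower bound).** *Let $k\ge N\ge r\ge16$ and*
$$1\le\kappa\le\tfrac18\delta^{-1/3},\qquad\Delta\le\frac1{\kappa r^2},\qquad T\ge\frac{15}{\kappa\delta}.$$
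*Put $\lambda=\min\{1,\kappa r^3\delta^{1/3}\}$.*

*(a) Every algorithm, even a centralized one, has $M_r\ge c\lambda T$ on some market in $\mathcal M(\delta,\kappa,\Delta)$.*

*(b) Suppose also that $k=r$ and $\log T\le c\,\delta^{-2/3}$. Every top-down algorithm has $R_r+I_r\ge c\lambda T/\log T$ on some market in $\mathcal M(\delta,\kappa,\Delta)$ in which Agent $r$'s means are constants in $[0,1]$.*

**Discussion.** ***The bounds match.*** Fix $r,N,k,\kappa,\Delta$ as in Theorem 4. For all small $\delta$ and all $T\ge15/(\kappa\delta)$, the minimax mismatch is $\Theta(\kappa r^3\delta^{1/3}T)$ with universal constants. A black board therefore saves at most a constant factor. For means in $[0,1]$, Theorem 3 bounds both $R_r$ and $I_r$, so part (b) is tight up to the logarithm.

***A critical rank.*** Take $\kappa=1$, $k=N=r$ and $\Delta=r^{-2}$. The second term in Theorem 3 is then $(r^3\delta^{1/3})^2\log(1/\delta)\,T$. So Agent $r$ holds her stable arm almost all the time if $r\ll\delta^{-1/9}/\log^{1/6}(1/\delta)$. Once $r\ge\delta^{-1/9}$, every algorithm misses it in a constant fraction of the rounds on some market.

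***Distant agents matter.*** Theorem 2 of Ghosh et al. (2022) is stated in terms of the gaps of Agents $r-1$ and $r$ only. In our hard markets these two agents have fixed rankings with all gaps above $\Delta$. A bound of that form would be $\tilde O(\delta^{2/3}T)$ there, so it cannot hold for $M_r$ or, for a top-down algorithm, for $R_r+I_r$.

## 7 Random markets

The worst case needs finely tuned intercepts. Ghosh et al. (2022) simulate independent random walks with uniform starting points. For such symmetric markets, interpolated linearly in time, the expected number of switches has a closed form.

**Proposition 1.** *Suppose that different agents have independent mean paths, that each agent's law is invariant under permutations of the arms, and that a tie at any fixed time has probability zero. Let $n_j=k-j+1$, and let $\bar s_j$ be the expected number of switches of Agent $j$ alone with $n_j$ fixed arms. Then*
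$$\mathbb E S_r=\bar s_r+\frac{2n_r}{(n_r+1)(n_r+2)}\sum_{j<r}\frac{n_j+1}{n_j-1}\,\bar s_j\;\le\;\sum_{j\le r}\bar s_j.$$

In these markets the amplification is at most linear in the rank, so such simulations would not reveal the cubic law.

## 8 Conclusion and open problems

In the worst case, rank $r$ multiplies both the number of switches and the cost of tracking them by $\Theta(r^3)$. Three questions remain.

(a) Does a uniformly random ranking of the agents lower the exponent?

(b) What is the minimax mismatch when $\Delta$ is much larger than $1/(\kappa r^2)$?

(c) What is the minimax value of $R_r$ alone? Theorem 4(b) leaves open how much can be gained by letting higher ranked agents stand idle.

---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Upper bound

In a primary switch, Agent $j$ moves from her $p$-th best static arm to her $q$-th best rising arm, for some $p,q\ge1$. The better arms of both kinds are taken, so $p+q-2\le j-1$. There are $\binom{j+1}2$ such pairs, and each pair crosses at most once. By (1), $S_r\le\sum_{j\le r}\binom{j+1}2=\binom{r+2}3$.

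### A.2 The relay

Fix an integer $m\ge2$ and let $t\in[0,m^3]$. We build the market from the top rank downwards. Each agent *lists* some arms. Her unlisted arms, including those added later, get distinct intercepts so low that they lie below all her listed arms at all times. Every agent will always find a listed arm free.

A *dial with $p$ positions and step $w$* is a sequence of static arms $a_0,\dots,a_{p-1}$ with the following property. Whenever $t$ is not a multiple of $w$, the agents built so far leave exactly one of them free, namely $a_i$ with $i=\lfloor t/w\rfloor\bmod p$.

**Lemma 1 (Relay).** *Suppose that we have a dial with $p$ positions and step $w$, and that $J=m^3/(pw)$ is an integer. By appending $2m+J-1$ agents and $2m+2J-2$ arms, we obtain a dial with $m$ positions and step $w/m$.*

*Proof.* Put $P=pw$ and $u=w/m$. Add rising arms $b_0,\dots,b_{J+m-2}$ and static arms $y_1,\dots,y_{J-1}$ and $x_0,\dots,x_{m-1}$. Append agents in the order
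$$\text{Blockers }1,\dots,J-1,\ \text{Chooser }0,\ \text{Sweeper }0,\ \dots,\ \text{Chooser }m-1,\ \text{Sweeper }m-1.$$
They list the following arms, with the following means.

| Agent | Static arms | Rising arms |
|---|---|---|
| Blocker $d$ | $y_d$ has mean $dP$ | $b_{d-1}$ has mean $t$ |
| Chooser $h$ | $a_i$ has mean $iw+(h+1)u$, for $0\le i<p$ | $b_{h+d}$ has mean $t-dP$, for $0\le d<J$ |
| Sweeper $h$ | $x_h$ has mean $0$ | $b_{h+d}$ has mean $t-dP$, for $0\le d<J$ |

Suppose that $t$ is not a multiple of $u$. Write
$$t=vP+iw+qu+\rho$$
with integers $0\le v<J$, $0\le i<p$, $0\le q<m$, and with $0<\rho<u$. The free arm of the old dial is $a_i$. Blocker $d$ takes $b_{d-1}$ if $d\le v$, and $y_d$ otherwise.

We claim that when Chooser $h$ moves, the free $b$-arms are exactly those of index at least $v+h$. This holds for $h=0$. Assume it for $h$. For both Chooser $h$ and Sweeper $h$, the best free rising arm is then $b_{v+h}$. Its mean is $iw+qu+\rho\in(0,P)$, and the later $b$-arms have negative means. There are two cases.

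- If $a_i$ is still free and $h\ge q$, the chooser takes $a_i$. The sweeper takes $b_{v+h}$ and leaves $x_h$ free.
- Otherwise the chooser takes $b_{v+h}$, and the sweeper takes $x_h$.

In both cases $b_{v+h}$ is the only $b$-arm that they take, which proves the claim for $h+1$.

The first case occurs exactly for $h=q$. So $x_q$ is the only free $x$-arm, and $q=\lfloor t/u\rfloor\bmod m$. ∎

### A.3 Three relays

Let $2\le m\le r/8$. A single static arm, with no agents, is a dial with one position and step $m^3$. Apply Lemma 1 three times, with
$$(p,w,J)=(1,m^3,1),\qquad(m,m^2,1),\qquad(m,m,m).$$
This uses $7m-1$ agents and $8m-1\le k$ arms. It gives a dial $x_0,\dots,x_{m-1}$ with step $1$. Add static arms until there are $k$.

Give Agents $7m,\dots,r$ intercepts that keep their rankings constant in time. Agents $7m,\dots,r-1$ rank the arms of the last dial last. Each of them has at least two free arms, only one of which is on the dial, so none of them takes it. Agent $r$ ranks the dial arms first. Hence $\ell_r(t)=x_{\lfloor t\rfloor\bmod m}$ for all non-integer $t$, and $S_r=m^3-1$. Take $m=\lfloor r/8\rfloor$. ∎

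## B Proof of Theorem 2

### B.1 Upper bound

Let $A$ be a uniformly random $n$-subset of $[k]$. Consider a primary switch of Agent $j\le r$ from $a$ to $b$, with free set $F$. If $\{a,b\}\subseteq A\subseteq F$, then her best arm in $A$ switches at the same time. At most $r-1$ arms lie outside $F$, so this event has probability at least
$$\frac{n(n-1)}{k(k-1)}\left(1-\frac{(n-2)(r-1)}{k-2}\right)\ge\frac1{4r^2}\cdot\frac12.$$
For the first factor we used $n-1\ge k/(2r)$. For the second, either $n=2$, or $k\ge2r$ and $(n-2)(r-1)\le k/2-k/(2r)\le(k-2)/2$.

For every $A$, her best arm in $A$ switches at most $f_\Phi(n)$ times. Taking expectations, she has at most $8r^2f_\Phi(n)$ primary switches. Now apply (1).

### B.2 Lower bound

We use two facts about Lipschitz functions on an interval. Almost every level set is finite, and a Lipschitz curve in the plane has area zero. So for almost all intercepts there are finitely many ties and no three-way ties. Also, switches that are witnessed by strict choices at finitely many times survive small changes of the intercepts.

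Assume $f_\Phi(n)\ge1$. Take $n$ curves, each a constant plus a member of $\Phi$, whose maximum switches $f_\Phi(n)$ times. By the facts above, we may assume that exactly two curves are on top at each switch. Label each curve *static* or *rising* so that at least half of the switches involve both labels. Such a labelling exists because a random one achieves half on average.

Let $\theta$ be the intercepts of the market of Section A.3 with $r$ agents, $r$ arms and $m=\lfloor r/8\rfloor$. For each static curve, make a copy of all static arms of that market. For each rising curve, make a copy of all its rising arms. The copy of arm $\ell$ attached to curve $\phi$ has mean $\phi(t)+\eta\theta_{j,\ell}$ for Agent $j$, where $\eta>0$ is small.

One copy of each kind makes $r$ arms together. So we have used at most $r+(n-2)r$ arms. This is at most $k$, because $n>2$ implies $r\le k/2$ and $(n-2)r\le k/2$. Add very bad arms until there are $k$.

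Consider a switch between a static curve $\phi$ and a rising curve $\phi'$. Choose a closed neighborhood of it on which these two curves lie strictly above all others, with disjoint neighborhoods for different switches. For small $\eta$, all agents prefer the $r$ arms attached to $\phi$ and $\phi'$ to every other arm throughout the neighborhood. They rank these arms as in the single-trend market at time $(\phi'(t)-\phi(t))/\eta$.

The difference $\phi'-\phi$ changes sign in the neighborhood. So for small $\eta$, this time passes through $\frac12,\frac32,\dots,m^3-\frac12$, in increasing or decreasing order. This gives $m^3-1$ switches of Agent $r$ in each of at least $f_\Phi(n)/2$ neighborhoods. A final small change of the intercepts makes the number of ties finite. ∎

## C Proof of Theorem 3

Put $\varepsilon=\delta^{1/3}$. Then $\varepsilon^{-2}/2\le L\le\varepsilon^{-2}$, and each mean moves by at most $\varepsilon$ within a block. We may assume $\Delta\ge4\varepsilon$, since otherwise the bound exceeds $T$. Define
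$$\psi(g)=1+g^{-2}\log(e+Lg^2).$$
This function is decreasing, and $\psi(g/2)\le4\psi(g)$.

### C.1 The agents stay synchronized

Suppose that Agents $j,\dots,N$ agree on $F$ and on the start of turn $j$. The agents above $j$ sit outside $F$, and those below sit on distinct arms of $F$. So only Agent $j$ can block the latter.

While exploring, Agent $j$ never pulls an arm twice in a row. Her last exploring pull is the largest of at least two arms, so it is not the smallest arm of $F$. Hence the agent on the $p$-th arm of $F$ is first blocked twice in a row in rounds $2p-1$ and $2p$ of the announcement. She therefore knows when the scan starts. After the scan, all remaining agents agree on the new $F$ and on the start of the next turn. The announcement and the scan take at most $3k$ rounds.

### C.2 The cost of one turn

**Lemma 2.** *Suppose that $\ell\in F$ satisfies $\min_t\mu_{j,\ell}(t)-\max_t\mu_{j,a}(t)\ge g_a>0$ for every other $a\in F$, where $t$ ranges over the block. Define the cost of turn $j$ as the number of exploring rounds with $\ell\in A$, plus $L$ if $\ell$ is removed. Given the history before the turn, its expected cost is at most $C\sum_a\psi(g_a)$.*

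*Proof.* In the phase with $n$ passes, the difference between the averages of $\ell$ and $a$ is conditionally Gaussian, with mean at least $g_a$ and variance $2/n$. So $a$ causes the removal of $\ell$ in this phase with probability at most
$$\exp\big(-n(c_n+g_a)^2/4\big)\le\frac nL\,e^{-ng_a^2/4}.$$
Summing over powers of two and multiplying by $L$ gives at most $C/g_a^2$.

Let $n_a$ be the least element of $\{1,2,4,\dots\}$ that is at least $16g_a^{-2}\log(e+Lg_a^2)$. For $n_a\le n\le L$ we have $c_n\le g_a/2$. So if $\ell$ is present, arm $a$ survives such a phase with probability at most $e^{-ng_a^2/16}$. The expected number of pulls of $a$ while $\ell\in A$ is therefore at most
$$2n_a+\sum_{n\ge n_a}2n\,e^{-ng_a^2/16}\le C\psi(g_a),$$
where the sum is over powers of two. Finally, $\ell$ is pulled at most once more than all other arms together. ∎

### C.3 The cost of one block

Call a round *bad* if some Agent $j\le r$ is not matched to her stable arm. For $a\in F_j(t)\setminus\{\ell_j(t)\}$, write $g_{j,a,t}=\mu_{j,\ell_j(t)}(t)-\mu_{j,a}(t)$. We claim that for *every* round $t$ of a block, the expected number of bad rounds in that block is at most
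$$3rk+C\sum_{j\le r}\sum_a\psi\big(\max\{g_{j,a,t},4\varepsilon\}\big).\tag{2}$$

If one of these gaps is below $4\varepsilon$, this follows from $L\le16\psi(4\varepsilon)$.

Otherwise the stable arms of Agents $1,\dots,r$ are constant on the block. If the earlier turns ended correctly, Lemma 2 applies to turn $j$ with $F=F_j(t)$ and $g_a=g_{j,a,t}/2$. The first wrong removal pays for the rest of the block. If there is none, no round after turn $r$ is bad. This proves (2).

### C.4 Summing over blocks

The free set changes with time, so Definition 1 does not apply to it directly.

**Lemma 3.** *For $g\in[\delta,\Delta]$, we have $\sum_t\mathrm{riv}_{j,t}(F_j(t),g)\le e\,j^2\kappa gT$.*

*Proof.* Put each arm into $A$ independently with probability $1/j$. A $g$-rival $a$ in $F_j(t)$ is also a $g$-rival in $A$ whenever $\{a,\ell_j(t)\}\subseteq A\subseteq F_j(t)$. This event has probability $j^{-2}(1-1/j)^{j-1}\ge1/(ej^2)$. Sum over $t$ and $a$, and apply Definition 1 to each realization of $A$. ∎

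Average (2) over the rounds of each complete block, and sum over these blocks. The result is at most
$$C\varepsilon^2\Big(rkT+\sum_{t,\;j\le r,\;a}\psi\big(\max\{g_{j,a,t},4\varepsilon\}\big)\Big).$$

There are at most $rkT$ triples $(t,j,a)$. Each triple with gap above $\Delta/2$ contributes at most $C\Delta^{-2}\log(1/\delta)$ to the inner sum.

Assign every other triple to the least $i\ge2$ with $g_{j,a,t}\le2^i\varepsilon$. Then $\delta\le2^i\varepsilon\le\Delta\le1$. By Lemma 3, at most $e\,r^3\kappa2^i\varepsilon T$ triples are assigned to $i$. Each contributes at most $\psi(2^{i-1}\varepsilon)\le Ci4^{-i}\varepsilon^{-2}$. Since $\sum_ii2^{-i}$ converges, together they contribute at most $C\kappa r^3T/\varepsilon$.

Multiplying by $C\varepsilon^2$ gives the first two terms of the theorem. Rank estimation and the last, incomplete block add at most $N+L$ rounds. ∎

## D Proof of Theorem 4

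### D.1 The markets

Set
$$W=\delta^{-2/3},\qquad m=\min\Big\{\lfloor r/8\rfloor,\ \big\lfloor(\kappa\delta^{1/3})^{-1/3}\big\rfloor\Big\}\ge2,\qquad U=\Big\lceil\frac{14}{\kappa\delta m^3}\Big\rceil.$$
Then $14W\le U\le15/(\kappa\delta m^3)$.

Take the market of Section A.3 with this $m$, and multiply its means by $2\delta U/3$. Replace its time by a function $s(t)$ that starts at $s(0)=0$ and sweeps back and forth across $[0,m^3]$, moving by $1/U$ per round. The rising arms now move by $2\delta/3$ per round, and a sweep lasts $m^3U\le T$ rounds.

For an agent of a relay, two listed arms of the same kind differ by at least $2\delta Um/3>\Delta$. Choose all remaining intercepts, including those of any agents below $r$, so that any two arms of the same kind differ by more than $\Delta$. For Agents $7m,\dots,r$, keep all gaps above $\Delta$. The means can be kept of size $O(1+k\Delta)$.

A *hand-over* is a round $t_0$ of a complete sweep at which $s(t_0)$ is an integer not divisible by $m$. The number $H$ of hand-overs satisfies
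$$H\ge\frac{T}{2m^3U}(m^3-m^2)\ge\frac T{4U},\qquad\text{so}\qquad HW\ge\frac{\kappa m^3\delta^{1/3}T}{60}\ge c\lambda T.\tag{3}$$

At a hand-over, let $q=s(t_0)\bmod m$. Let $z=\pm(t-t_0)$, with the sign given by the direction of the sweep. Choose a parameter $\alpha\in[-1,1]$, separately for each hand-over. To all rising arms of Chooser $q-1$ in the last relay, add
$$\frac\delta6\min\{|z|,(W-|z|)_+\}+\alpha\varphi(z),\qquad\text{where }\ \varphi(z)=\frac\delta6\min\Big\{\frac W2,(W-|z|)_+\Big\}.$$
The *windows* $|z|<W$ are disjoint, and each lies inside a sweep.

**Membership in the class.** The added term moves by at most $\delta/3$ per round. So within a sweep, each agent's rising arms move monotonically, at a speed between $\delta/3$ and $\delta$.

Fix an agent, a set $A$ and $g\in[\delta,\Delta]$. There is at most one $g$-rival, and there is one only if the best static and the best rising arm of $A$ are within $g$ of each other. This happens in at most $6g/\delta+1\le7g/\delta$ rounds per sweep. At most $2T/(m^3U)$ sweeps meet the horizon, so the total is at most $14gT/(\delta m^3U)\le\kappa gT$. Hence the market belongs to $\mathcal M(\delta,\kappa,\Delta)$.

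**The stable arm in a window.** In a window we have $|s(t)-s(t_0)|<1/14$. By the proof of Lemma 1, the choosers before Chooser $q-1$ decline the vacant arm of the previous dial, and Chooser $q$ takes it if it reaches her. So Agent $r$'s stable arm is $x_{q-1}$ if Chooser $q-1$ takes the vacant arm, and $x_q$ otherwise.

For Chooser $q-1$, the advantage of her best free rising arm over the vacant arm is increasing in $z$. For $|z|\le W/2$ it equals $\frac\delta6(4z+|z|+\alpha W/2)$, which vanishes at
$$z_\alpha=-\frac W{30}\big(4\alpha+|\alpha|\big).\tag{4}$$
Thus $\ell_r=x_{q-1}$ for $z<z_\alpha$ and $\ell_r=x_q$ for $z>z_\alpha$. Outside the windows, $\ell_r$ does not depend on the parameters.

**What can be learned.** Tell the algorithm everything except the parameters. Give it, in advance, an independent $\mathcal N(\alpha\varphi(z),1)$ sample for every round of every window. The perturbed chooser pulls only one arm per round, so all rewards can be simulated from these samples. A sufficient statistic consists of one independent $\mathcal N(\alpha\|\varphi\|_2,1)$ variable per window. Since $\|\varphi\|_2^2\le3W(\delta W/12)^2=1/48$, we have $\|\varphi\|_2\le1/6$.

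### D.2 Proof of (a)

Draw the parameters independently and uniformly from $\{-1,1\}$. Each window has at least $W/10$ rounds with $|z|<W/10$. By (4), the stable arm in these rounds is $x_q$ if $\alpha=1$ and $x_{q-1}$ if $\alpha=-1$.

The two laws of the window's statistic are within total variation distance $1/6$, and the other statistics are independent of $\alpha$. So each such round is a mismatch with probability at least $1/3$. Hence some choice of parameters has $M_r\ge HW/30$, and (3) completes the proof. ∎

### D.3 Proof of (b)

Early and late hand-overs can cancel in the regret. We therefore have to hide the *total* time that the stable matching assigns to each arm. The term $|\alpha|$ in (4) lets us do this by moment matching, a method of Lepski et al. (1999).

We use the following fact (Cai and Low, 2011, Lemma 1, combined with Bernstein's lower bound for polynomial approximation of $|x|$). For every even $K\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and
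$$\int|\alpha|\,d\nu_1-\int|\alpha|\,d\nu_0\ge c/K.$$
Take $K=2\lceil\log T\rceil$.

The density of $\mathcal N(\vartheta,1)$ relative to $\mathcal N(0,1)$ is $\sum_i\vartheta^i\mathrm{He}_i/i!$. Here the Hermite polynomials $\mathrm{He}_i$ are orthogonal, with squared norms $i!$. By Cauchy–Schwarz, the laws of a window's statistic under $\nu_0$ and $\nu_1$ are within total variation distance
$$\frac12\Big(\sum_{i>K}\frac{(2\cdot6^{-i})^2}{i!}\Big)^{1/2}\le6^{-K}\le T^{-2}.$$

Let $\pi^*(\ell)$ be the number of rounds with $\ell_r(t)=\ell$. Let $\pi(\ell)$ be the expected number of rounds in which $\ell$ is the smallest arm not pulled by Agents $1,\dots,r-1$. Both measures have total mass $T$. Neither depends on Agent $r$'s means, because $k=r$ and the algorithm is top-down.

Let $Z$ be the set of arms $x_q$ with $q$ even. In each window exactly one of $x_{q-1},x_q$ lies in $Z$. The number of rounds of the window with $\ell_r\in Z$ is therefore a constant plus or minus $z_\alpha$, up to an error of at most one.

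Define a product prior $\mathbb P$ that uses, in each window, whichever of $\nu_0,\nu_1$ shifts the mean of $z_\alpha$ in favor of $Z$. Let $\mathbb Q$ use the other measure. The laws of all the statistics under the two priors are within total variation distance $H/T^2\le1/T$. Together with (4), this gives
$$\mathbb E_{\mathbb P}\,\pi^*(Z)-\mathbb E_{\mathbb Q}\,\pi^*(Z)\ge H\Big(\frac{cW}K-2\Big),\qquad\big|\mathbb E_{\mathbb P}\,\pi(Z)-\mathbb E_{\mathbb Q}\,\pi(Z)\big|\le1.$$
By assumption, $W/\log T$ exceeds a large constant. So some choice of parameters has
$$D:=\sum_\ell\big(\pi^*(\ell)-\pi(\ell)\big)_+\ge|\pi^*(Z)-\pi(Z)|\ge\frac{cHW}{\log T}.$$

Fix these parameters. Give Agent $r$ constant means, in $[2/3,1]$ on the arms with $\pi^*(\ell)>\pi(\ell)$ and in $[0,1/3]$ on the others. Since $k\Delta\le1/16$, they can be chosen more than $\Delta$ apart, so the market stays in the class.

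If no higher ranked agent is blocked in a round, they leave exactly one arm, and Agent $r$'s mean reward is at most the mean of that arm. In any other round it is at most $1$. Therefore
$$R_r+I_r\ge\sum_\ell\mu_{r,\ell}\big(\pi^*(\ell)-\pi(\ell)\big)\ge\frac23D-\frac13D=\frac D3.$$
By (3), this is at least $c\lambda T/\log T$. ∎

## E Proof of Proposition 1

Almost surely, no two agents have a tie at the same time. So every switch of Agent $r$ coincides with a primary switch of exactly one Agent $j\le r$.

Condition on the paths of the agents above $j$, so that $F_j$ is piecewise constant. By symmetry, the expected number of switches of Agent $j$ within a fixed set, on a fixed interval, depends on the set only through its size. Summing over the pieces, she has $\bar s_j$ primary switches in expectation.

At such a switch, the lower agents have independent, uniformly random rankings. The free sets passed on just before and just after the switch differ by one exchange. Suppose that an agent receives the sets $G\cup\{a\}$ and $G\cup\{b\}$, each of size $n$.

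- She switches exactly when her favorite among these $n+1$ arms is $a$ or $b$. This has probability $2/(n+1)$.
- The two sets that she passes on are equal exactly when $a$ and $b$ are her top two. This has probability $2/(n(n+1))$. Otherwise they again differ by one exchange.

So a primary switch of Agent $j<r$ makes Agent $r$ switch with probability
$$\frac2{n_r+1}\prod_{n=n_r+1}^{n_j-1}\frac{(n-1)(n+2)}{n(n+1)}=\frac{2n_r}{(n_r+1)(n_r+2)}\cdot\frac{n_j+1}{n_j-1}.$$
Multiply by $\bar s_j$, sum over $j<r$, and add $\bar s_r$. The inequality holds because each coefficient is a probability. ∎
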